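# Limits on the Fourier description of eigenvectors in circulant preconditioned image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Circulant preconditioning of Landweber iterations has been justified by showing that most Fourier vectors are approximate eigenvectors of the preconditioned matrix. We study how much of this carries over to the true eigenvectors, for square images of $N$ pixels, zero boundary conditions and the Tikhonov-filtered T. Chan preconditioner. For every nonnegative, exponentially decaying blur other than a shift, most eigenvectors concentrate on $O(\sqrt N)$ Fourier vectors, and a diagonal motion blur attains this order. Our main example is a sheared Gaussian, with filter parameter in $(0,1)$ and width outside a discrete set. There, most low-frequency Fourier vectors are orthogonal to *every* eigenvector, up to a negative power of $N$.

**Keywords:** two-level Toeplitz matrices, circulant preconditioning, eigenvectors, Landweber, delocalization.

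**AMS SC:** 65F08, 65F22, 15B05, 15A18, 37A30.

## 1 Introduction

Under zero boundary conditions, a space-invariant blur acts on an image of $N=n^2$ pixels as a two-level Toeplitz matrix $A$. The preconditioned Landweber method restores the image from the data $g$ by the iteration

$$f_{k+1}=f_k+\tau DA^*(g-Af_k).$$

The circulant matrix $D$ is designed frequency by frequency, so as to speed up the signal and leave the noise alone [9]. The iteration, however, acts along the eigenvectors of $M=DA^*A$. One therefore needs to know how these eigenvectors are related to frequencies.

Brianzi, Di Benedetto and Estatico raise this question in [3, §4] and give a partial answer. Their Theorem 4.1 says that, for a continuous symbol, the eigenvectors of $M$ are *distributed like* the Fourier vectors in the sense of [19]: all but $o(N)$ Fourier vectors $q$ have a small residual $\|Mq-\lambda q\|$ for some $\lambda$.

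It is reasonable to hope for more. For one-level Hermitian band Toeplitz matrices with a simple-loop symbol, the true eigenvectors are asymptotically sine waves [2], so a few Fourier vectors carry most of each of them. Tensor products inherit this property. We show that it fails for $M$, and we find the worst-case number of Fourier vectors needed.

All our results concern the T. Chan preconditioner with the Tikhonov filter. Below, "most" means all but $\varepsilon N$, where $\varepsilon>0$ is arbitrary and constants and exponents depend on it.

- *Upper bound* (Theorem 2.1). For a nonnegative, exponentially decaying point spread function (PSF) other than a shift, most eigenvectors are close to combinations of $O(\sqrt N)$ Fourier vectors.
- *Sharpness* (Theorem 2.2). For a two-pixel diagonal motion blur, most eigenvectors need order $\sqrt N$ Fourier vectors. This example splits into one-dimensional problems.
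- *A fully two-dimensional example* (Theorem 5.1). Take the PSF proportional to $\exp(-((x_1-x_2)^2+x_2^2)/2\sigma^2)$, a filter parameter in $(0,1)$, and $\sigma$ outside a discrete set. Then most Fourier vectors in the low-frequency quarter have inner product at most $N^{-c}$ with every unit eigenvector.

In the last example, therefore, the Fourier vectors that [3] shows to be almost eigenvectors include a positive proportion that are almost orthogonal to all true ones. The cause is the corner of the image. The matrix $A$ reflects waves at the edges, while $D$ transmits them to the opposite side, and we prove that waves passing on the two sides of a corner never emerge in the same state.

The closest earlier work that we know comes from quantum billiards. Almost all eigenfunctions of a rational polygon are equidistributed in position [14] (see [10] for recent mixing results), and ray splitting is studied in [12]. These theorems do not resolve single Fourier coefficients. Power-law spreading over plane waves was observed numerically in [1]. There are rigorous results on such spreading for a point scatterer [13] and for a grid with added random noise [15]. We know of no earlier power-law bound for a fixed two-dimensional PSF.

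Several of our tools are borrowed. We fold rays onto a torus as for almost integrable billiards [8], and the corner condition is a failure of a Yang–Baxter type relation [18]. That a jump in a cocycle over a rotation can exclude eigenfunctions goes back to Veech [17]; see also [11], and [4] for power bounds for translation flows. Lemma 4.1 is a quantitative matrix version, proved by an iteration in the spirit of [6].

In §2 we fix the notation and prove the first two results. In §3 we study the Gaussian blur at an edge and at a corner, and in §4 we derive cancellation along rays. The main theorem is proved in §5, and §6 collects some final comments.

## 2 The preconditioned matrix and its eigenvectors

Let $h\ge0$ be an exponentially decaying PSF on $\mathbb Z^2$, with $\sum h=1$ and at least two nonzero values. Its symbol is $a(\theta)=\sum_xh(x)e^{-\mathrm i\theta\cdot x}$. Pixels are labelled by $x\in\{\frac12,\dots,n-\frac12\}^2$, and $A=(h(x-x'))$.

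The T. Chan approximation $B$ of $A$ [5] is the periodic convolution with $h(x)(1-|x_1|/n)_+(1-|x_2|/n)_+$. For a fixed $\alpha>0$ we set

$$D=(B^*B+\alpha I)^{-1},\qquad M=DA^*A,\qquad m(\theta)=\frac{|a(\theta)|^2}{|a(\theta)|^2+\alpha}.$$

This is filter I of [3], which gave the best restorations there. The Fourier vectors are $q_\theta(x)=n^{-1}e^{\mathrm i\theta\cdot x}$, with $\theta$ on the grid $(2\pi/n)\mathbb Z^2$ modulo $2\pi$.

The eigenvalues of $M$ lie in $[0,1/\alpha]$, and $Mu=\lambda u$ is equivalent to

$$Lu=0,\qquad L:=A^*A-\lambda(B^*B+\alpha I)=L^*. \tag{1}$$

**Definition 2.1** An *eigenbasis* is a basis $u_1,\dots,u_N$ of eigenvectors of $M$, of Euclidean norm one, that is orthogonal for the inner product defined by $D^{-1}$. We write $s(u)$ for the least number of Fourier coefficients of $u$ that carry half of $\|u\|^2$.

The vectors $D^{-1/2}u_j$ are orthogonal, and $\alpha I\le D^{-1}\le(1+\alpha)I$. Parseval's identity thus gives, for every orthogonal projector $\Pi$,

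$$\frac{\alpha}{1+\alpha}\operatorname{rank}\Pi\le\sum_j\|\Pi u_j\|^2\le\frac{1+\alpha}{\alpha}\operatorname{rank}\Pi. \tag{2}$$

### 2.1 Concentration near a level curve

**Theorem 2.1** *For every $\varepsilon>0$ there is $C$ with the following property for large $n$. In any eigenbasis, all but $\varepsilon N$ vectors lie within $\varepsilon$ of the span of at most $Cn$ Fourier vectors. Their frequencies satisfy $|m(\theta)-\lambda|\le C/n$, where $\lambda$ is the eigenvalue.*

**Proof.** Fix a small $\rho>0$. Let $0\le\chi\le1$ be a cutoff with Lipschitz constant $1/(\rho n)$, equal to $0$ within $\rho n$ of the boundary and to $1$ beyond $2\rho n$. Let $\tilde L$ be the circulant with eigenvalues $(|a|^2+\alpha)(m-\lambda)$.

The eigenvalues of $B$ are $a(\theta)+O(1/n)$, and all kernels decay exponentially. Hence $\chi(\tilde L-L)$ and $[\tilde L,\chi]$ have norm at most $C_\rho/n$. By (1), $\|\tilde L\chi u\|\le2C_\rho/n$. So the part of $\chi u$ on the frequencies with $|m-\lambda|>K/n$ has norm at most $2C_\rho/(\alpha K)$.

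The function $m$ is analytic and nonconstant. We can therefore cover all but a fraction $\rho$ of the frequency torus by finitely many closed boxes, on each of which one partial derivative of $m$ does not vanish. Counting along grid lines, the boxes contain $O_{\rho,K}(n)$ grid points with $|m-\lambda|\le K/n$. The distance from $u$ to the span of the corresponding Fourier vectors is at most

$$\|\Pi_1u\|+\|\Pi_2u\|+2C_\rho/(\alpha K).$$

Here $\Pi_1$ projects on the pixels where $\chi\neq1$, and $\Pi_2$ on the frequencies outside the boxes. Both have rank $O(\rho N)$. We conclude by (2), taking first $\rho$ small and then $K$ large. ∎

### 2.2 A simplified analysis: diagonal motion blur

**Theorem 2.2** *Let $h(0,0)=h(1,1)=\frac12$. For all $\alpha,\varepsilon>0$ there is $c>0$ such that, for large $n$, all but $\varepsilon N$ vectors of any eigenbasis have $s(u)\ge cn$.*

**Proof.** The problem splits along the $n$ cyclic diagonals $x_1-x_2\equiv r\pmod n$. For $r\ne0$, the boundary cuts such a diagonal into segments of lengths $r$ and $n-r$. Put $b=(1-1/n)^2$ and

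$$\lambda(\kappa)=\frac{2+2\cos\kappa}{1+b^2+2b\cos\kappa+4\alpha}.$$

The matrix $A^*A$ differs from the circulant with eigenvalues $|a|^2$ by rank $O(n)$. By interlacing, all but $O(n)$ eigenvalues of $M$ equal $\lambda(\kappa)$ for some $\kappa\in(0,\pi)$. For these, $\beta=-\lambda b/(1-\lambda b)$ is negative.

Inside a segment, (1) reads $u_{j-1}+u_{j+1}=2\cos\kappa\,u_j$. Consider a cut between sites $0$ and $1$, and continue the solutions on both sides by this recurrence. Their values at $(0,1)$ are then related by

$$C_0=\begin{pmatrix}\beta&0\\(1-\beta)/\beta&1/\beta\end{pmatrix}.$$

This matrix has only real eigendirections. Hence its entries $c_{12},c_{21}$ in the basis $(1,e^{\pm\mathrm i\kappa})$ are nonzero. The transfer matrix around the diagonal has determinant one, so $\lambda$ is an eigenvalue there exactly when its trace is $2$:

$$c_{11}^2e^{\mathrm in\kappa}+c_{22}^2e^{-\mathrm in\kappa}+2c_{12}c_{21}\cos((n-2r)\kappa)=2.$$

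This leaves at most two values for $e^{2\mathrm ir\kappa}$. If $e^{2\mathrm i\kappa}$ has multiplicative order $k\le\infty$, then $\lambda$ occurs on at most $2n/k+3$ diagonals, at most twice on each.

At most $k$ values of $\kappa$ have a given finite order $k$. For $\rho<1$, the orders $k\le\rho n$ therefore account for at most $10\rho N$ eigenvalues, with multiplicity. For every other $\kappa$, each eigenvector is supported on at most $(2/\rho+3)n$ pixels. By Cauchy–Schwarz, $|\langle u,q_\theta\rangle|^2\le(2/\rho+3)/n$ for all $\theta$. Taking $\rho$ small proves the claim. ∎

## 3 Edges and corners for the sheared Gaussian

From now on $0<\alpha<1$ and

$$h(x)=\text{const}\cdot\nu^{(x_1-x_2)^2+x_2^2},\qquad\nu=e^{-1/(2\sigma^2)}. \tag{3}$$

We use the coordinates $p=(x_1-x_2,x_2)$ and $\zeta=(\xi,\eta)=(\theta_1,\theta_1+\theta_2)$. Then $\theta\cdot x=\zeta\cdot p$, and the frequency grid is unchanged. The symbol is $a(\zeta)=\vartheta(\xi)\vartheta(\eta)$, where $\vartheta(0)=1$ and, by Jacobi's triple product,

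$$\vartheta(k)=\text{const}\sum_j\nu^{j^2}e^{\mathrm ijk}=\text{const}\prod_{l\ge1}(1+c_l\cos k),\qquad0<c_l<1. \tag{4}$$

The *low-frequency quarter* is $\Omega=\{|\xi|,|\eta|<\pi/2\}$. It contains the signal space $\{a^2\ge\alpha\}$ whenever $\alpha>\vartheta(\pi/2)^2$.

We regard images as $n\mathbb Z^2$-periodic functions. Let $H$ be convolution with $h$. Then $A$ is obtained from $H$ by deleting the couplings across the *seams* $p_2\in n\mathbb Z$ and $p_1+p_2\in n\mathbb Z$.

### 3.1 Eight coupled frequencies

The reflections in the seams are $(p_1,p_2)\mapsto(p_1,-p_2)$ and $(p_1,p_2)\mapsto(-p_2,-p_1)$. They preserve $a$ and the frequency grid, and generate the eight maps

$$w_0y=(y_1,-y_2),\quad w_1y=(y_2,-y_1),\quad w_2y=(y_2,y_1),\quad w_3y=-y,\quad w_{l+4}=-w_l,$$

indexed modulo $8$. The images of $\Delta=\{0<\eta<\xi<\pi/2\}$ fill $\Omega$ up to four lines.

For $\zeta\in\Delta$ we shall consider superpositions

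$$\sum_{l=0}^7\Phi_l(w_l^{-1}p/n)\,e^{\mathrm iw_l\zeta\cdot p},\qquad\Phi:\mathbb T^2=\mathbb R^2/\mathbb Z^2\to\mathbb C^8. \tag{5}$$

In the variable $y=w_l^{-1}p/n$ the seams become four lines $\Gamma_j$ of $\mathbb T^2$, listed in Table 1. The reflection belonging to $\Gamma_j$ exchanges the waves $j-1,j$, and also the waves $j+3,j+4$. All four lines meet at the origin, which is the image corner. The only other crossing is that of $\Gamma_1$ and $\Gamma_3$ at $(\frac12,\frac12)$.

| $j$ | $\Gamma_j$ | $\kappa_j$ | $\omega_j$ | $b_j(k)$ |
|---|---|---|---|---|
| 1 | $y_1-y_2=0$ | $(\xi-\eta)/2$ | $(\xi+\eta)/2$ | $\vartheta(k+\omega_1)\vartheta(k-\omega_1)$ |
| 2 | $y_1=0$ | $\xi$ | $\eta$ | $\vartheta(\omega_2)\vartheta(k)$ |
| 3 | $y_1+y_2=0$ | $(\xi+\eta)/2$ | $(\xi-\eta)/2$ | $\vartheta(k+\omega_3)\vartheta(k-\omega_3)$ |
| 4 | $y_2=0$ | $\eta$ | $\xi$ | $\vartheta(\omega_4)\vartheta(k)$ |

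Table 1: Normal frequencies $\kappa_j$, tangential frequencies $\omega_j$ and one-dimensional symbols.

By (4), $-\vartheta'/\vartheta$ vanishes at $0$ and has positive derivative on $(0,\pi/2)$. Hence $-\nabla a(\zeta)$ is a positive multiple of

$$v=(1,\gamma),\qquad0<\gamma<1,\qquad\text{with }\ \partial\gamma/\partial\eta>0. \tag{6}$$

The forms $y_1$, $y_2$, $y_1\pm y_2$ are positive on both $v$ and $\zeta$. At each seam, the normal components of $w_lv$ and $w_l\zeta$ thus have the same sign.

### 3.2 Scattering at one edge

Consider $A^2-\lambda(H^2+\alpha)$ with $\lambda=m(\zeta)$ and a single seam. Let $x\in\mathbb Z+\frac12$ now denote the normal coordinate, $p_2$ or $p_1+p_2$. We factor out the tangential wave, which is $e^{\pm\mathrm i\omega p_1}$ or $e^{\pm\mathrm i\omega(p_1-p_2)}$ respectively. Dropping the index $j$, we are left with a positive multiple of

$$\mathsf L=\mathsf L_0+K,\qquad\mathsf L_0=\frac{\mathsf H^2-b(\kappa)^2}{\nu},\qquad K=\frac{1-\beta}{\nu}(\mathsf A^2-\mathsf H^2),\qquad\beta=-\frac{a(\zeta)^2}{\alpha}.$$

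Here $\mathsf H$ is the convolution with symbol $b$, and $\mathsf A$ is $\mathsf H$ without the entries across $0$. The operator $\mathsf L$ is real and commutes with $x\mapsto-x$. It extends analytically to $\nu=0$, where it is tridiagonal.

**Lemma 3.1** *For each $j$ there is a real-analytic function $\mathcal D_j$ of $(\nu,\zeta)\in[0,1)\times\Delta$, nonzero at $\nu=0$, with the following properties. Where $\mathcal D_j\ne0$, the equation $\mathsf L\psi=0$ has a solution*

$$\psi(x)=\psi^0(x)+\begin{cases}e^{\mathrm i\kappa x}+r_je^{-\mathrm i\kappa x},&x<0,\\ t_je^{\mathrm i\kappa x},&x>0,\end{cases} \tag{7}$$

*with $\psi^0$ exponentially decaying and $|r_j\pm t_j|=1$. The products $\mathcal D_jt_j$ and $\mathcal D_jr_j$ extend analytically to $[0,1)\times\Delta$.*

**Proof.** Since $b$ is an entire function of $\cos k$, the symbol of $\mathsf L_0$ is $(2\cos k-2\cos\kappa)P(k)$ with $P$ analytic. We claim that $P>0$. At $\nu=0$ it equals $2$ or $4\cos\omega$. For $\nu>0$ and even $j$, the claim is clear from (4).

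For odd $j$, each factor

$$(1+c_l\cos(k+\omega))(1+c_l\cos(k-\omega))=1+2c_l\cos k\cos\omega+c_l^2(\cos^2k-\sin^2\omega)$$

has positive derivative in $\cos k$ when $\cos k\ge0$. When $\cos k\le0$, it is at most $1$ by the arithmetic–geometric mean inequality, so $b(k)\le\vartheta(\pi/2)^2<b(\kappa)$. The claim follows.

Let $\mathcal G$ be convolution with $e^{\mathrm i\kappa|x|}/(2\mathrm i\sin\kappa)$, followed by the convolution with symbol $1/P$. Then $\mathsf L_0\mathcal G=I$. Up to an exponentially decaying term, the kernel of $\mathcal G$ is $e^{\mathrm i\kappa|x|}/(2\mathrm iP(\kappa)\sin\kappa)$.

In a small complex neighbourhood of any parameter point, this kernel is $O(e^{|x|/2})$, and Gaussian decay gives $K(x,x')=O(e^{-3|x|-3|x'|})$. So $\mathcal GK$ is an analytic trace class family on the space with squared norm $\sum e^{-2|x|}|u(x)|^2$. By Fredholm theory [16], $\mathcal D=\det(I+\mathcal GK)$ and $\mathcal D\,(I+\mathcal GK)^{-1}$ are analytic, and $I+\mathcal GK$ is invertible exactly when $\mathcal D\neq0$.

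The function $\psi=(I+\mathcal GK)^{-1}e^{\mathrm i\kappa x}$ has the form (7). Its coefficients $1-t$ and $-r$ equal

$$\frac{1}{2\mathrm iP(\kappa)\sin\kappa}\sum_xe^{\mp\mathrm i\kappa x}(K\psi)(x),$$

which gives the stated analyticity.

At $\nu=0$, an even or odd null vector of $I+\mathcal GK$ would be a multiple of $e^{\mathrm i\kappa x}$ for $x>0$. Row $\frac12$ of $\mathsf L$ would then give $e^{-\mathrm i\kappa}=\pm\beta$, which is impossible.

Finally, $I+\mathcal GK$ maps the bounded solutions of $\mathsf Lu=0$ bijectively onto the span of $e^{\pm\mathrm i\kappa x}$ and preserves parity. Each of $\psi(-x)\pm\psi(x)$ is therefore a multiple of a real solution. At $+\infty$ these behave like $e^{-\mathrm i\kappa x}+(r\pm t)e^{\mathrm i\kappa x}$, so $|r\pm t|=1$. ∎

### 3.3 The two sides of a corner

Let $S_j$ act as $\begin{pmatrix}t_j&r_j\\r_j&t_j\end{pmatrix}$ on the coordinate pairs $(j-1,j)$ and $(j+3,j+4)$ of $\mathbb C^8$, and as the identity on the other coordinates. It is symmetric and unitary.

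A ray of direction $v$ passing just below the origin meets $\Gamma_1,\dots,\Gamma_4$ in this order. A ray passing just above meets them in reverse order. The two rays pick up the matrices $X=S_4S_3S_2S_1$ and $X^T$.

**Lemma 3.2** *There is a set $E_\alpha\subset(0,\infty)$, finite in every bounded interval, with the following property. For $\sigma\notin E_\alpha$ and almost every $\zeta\in\Delta$, all $\mathcal D_j$ are nonzero and $X-X^T$ is invertible.*

**Proof.** *Step 1: a Pfaffian.* The subspaces $\Phi_{l+4}=\pm\Phi_l$ are invariant. On the first one, $Z=X-X^T$ is the skew-symmetric $4\times4$ matrix with entries

$$\begin{aligned}
Z_{01}&=r_1(t_4-t_2)+t_1r_2r_3r_4,&Z_{23}&=r_3(1-t_2t_4),\\
Z_{02}&=t_2r_3r_4-r_1r_2t_3,&Z_{13}&=-r_1r_4-t_1r_2r_3t_4,\\
Z_{03}&=r_4(t_3-t_1)-r_1r_2r_3t_4,&Z_{12}&=r_2(1-t_1t_3).
\end{aligned}$$

On the second one, $r_4$ changes sign. Suppose $t_j\ne0$ and put $\varphi_j=\operatorname{Re}(1/t_j)$. Unitarity gives $1+t_j^2-r_j^2=2t_j\varphi_j$. Expanding $Z_{01}Z_{23}-Z_{02}Z_{13}+Z_{03}Z_{12}$, we find the two Pfaffians

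$$2r_1r_3t_2t_4(\varphi_2-\varphi_4)\pm2r_2r_4t_1t_3(\varphi_1-\varphi_3). \tag{8}$$

*Step 2: small $\nu$.* Let $z=e^{\mathrm i\kappa}$. Let $e_\pm$ be the value of $e^{-\mathrm i\kappa x}+(r\pm t)e^{\mathrm i\kappa x}$ at $-\frac12$ divided by its value at $\frac12$. These ratios are real, and

$$r\pm t=\frac{e_\pm-z}{1-e_\pm z},\qquad\varphi=\frac{1-e_+e_-}{e_+-e_-}. \tag{9}$$

Up to a constant factor, $b(k)=1+2\epsilon_1\cos k+2\epsilon_2\cos2k+O(\nu^4)$, where

$$(\epsilon_1,\epsilon_2)=(\nu,\,0)\ \text{ for even }j,\qquad(\epsilon_1,\epsilon_2)=(2\nu\cos\omega+O(\nu^3),\,\nu^2)\ \text{ for odd }j.$$

Rescale $\mathsf L$ so that its bulk coupling at distance one is $1$. Modulo $O(\nu^3)$, it has the following entries.

- The bulk couplings at distances two and three are $g=\epsilon_2/\epsilon_1+\epsilon_1/2$ and $\epsilon_2$.
- Couplings across $0$ are multiplied by $\beta$.
- With $d_i=(1-\beta)\epsilon_i/2$, the number $d_1$ is subtracted at $(\frac12,\frac12)$ and $d_2$ at $(\frac12,\frac32)$, and likewise at the symmetric positions. These terms come from $(\mathsf H-\mathsf A)^2$.

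Put $c=2\cos\kappa$ and $e=\pm\beta$, according to parity. We try $u(i-\frac12)=u_i$ for $i\ge2$ and $u(\frac12)=1+s$, where $u_{i-1}+u_{i+1}=cu_i$ on $\mathbb Z$ and $u_1=1$. Set $\delta_i=eu_i-u_{1-i}$, and look for $\delta_1=O(\nu)$ and $s=O(\nu^2)$. The residual is $O(\nu^3)$ in $\ell^1$ provided that, modulo $O(\nu^3)$,

$$\begin{aligned}
\delta_1+g\delta_2+\epsilon_2\delta_3-d_1-d_2u_2+(e-c)s&=0,\\
s+g\delta_1+\epsilon_2\delta_2-d_2&=0.
\end{aligned}$$

The recurrence gives

$$\delta_2=(c+e)\delta_1-(\beta^2-1),\qquad\delta_3=-c(\beta^2-1)+O(\nu),\qquad u_2=c-e+O(\nu).$$

With $f=g(\beta^2-1)+d_1$, the two equations are therefore solved by

$$\begin{aligned}
s&=-gf+\epsilon_2(\beta^2-1)+d_2,\\
\delta_1&=f-2cgf+(2c-e)\epsilon_2(\beta^2-1)+2(c-e)d_2.
\end{aligned}$$

For this $u$, the function $(I+\mathcal GK)u$ is a combination of $e^{\pm\mathrm i\kappa x}$ up to a uniform error $O(\nu^3)$. Since $\mathcal D\ne0$ at $\nu=0$, $u$ is uniformly within $O(\nu^3)$ of an exact solution of the same parity. Hence $e_\pm=e-\delta_1+O(\nu^3)$, that is,

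$$e_\pm=\pm\beta'-f'+O(\nu^3),\qquad\beta'=\beta\bigl(1+\epsilon_2\beta(\beta-1)\bigr),$$

where $f'=f+O(\nu^2)$ does not depend on the parity. By (9),

$$\varphi=\frac{1+\beta'^2-f^2}{2\beta'}+O(\nu^3).$$

The number $\beta$ is the same for all four lines, so $\varphi_2-\varphi_4=O(\nu^3)$. For odd $j$ we have $f=\nu(\beta-1)F(\omega_j)+O(\nu^3)$, where $F(\omega)=\beta\cos\omega+(\beta+1)/(2\cos\omega)$. Thus

$$\varphi_1-\varphi_3=-\nu^2\,\frac{(\beta-1)^2}{2\beta}\bigl(F(\omega_1)^2-F(\omega_3)^2\bigr)+O(\nu^3).$$

At $\nu=0$ we have $\beta=-1/\alpha<-1$, and (9) gives

$$t=\frac{\beta(1-z^2)}{1-\beta^2z^2}\ne0,\qquad r=\frac{z(\beta^2-1)}{1-\beta^2z^2}\ne0.$$

The function $F^2$ is analytic and nonconstant, and $(\omega_1,\omega_3)$ ranges over an open set. So there is $\zeta^0\in\Delta$ at which both Pfaffians (8) are nonzero for all small $\nu>0$.

*Step 3: analytic continuation.* The determinant of $X-X^T$ is a polynomial in the $t_j,r_j$. For a large integer $k$, the function $\mathcal F=(\mathcal D_1\cdots\mathcal D_4)^k\det(X-X^T)$ is therefore analytic on $[0,1)\times\Delta$, and vanishes wherever some $\mathcal D_j$ does.

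By Step 2, the zeros of $\mathcal F(\cdot,\zeta^0)$ can accumulate only at $\nu=1$. They define $E_\alpha$. For any other $\nu$, the analytic function $\mathcal F(\nu,\cdot)$ is not identically zero, so it is nonzero almost everywhere. ∎

## 4 Cancellation along the rays

A long ray passes near the corner at many different scales. We now show that a fixed fraction of the averaged amplitude is lost at each of them.

**Lemma 4.1** *For $\gamma$ in a set of full measure the following holds. Let $0<\delta\le1\le\Lambda$. Let $G$ and $f$ be $1$-periodic functions, $\Lambda$-Lipschitz on $(0,1)$, with values in the unitary $d\times d$ matrices and in the unit ball of $\mathbb C^d$ respectively. Suppose that all singular values of $G(0+)-G(0-)$ are at least $\delta$. Put $Uf(y)=G(y)f(y-\gamma)$ and $\mathcal A_J=J^{-1}\sum_{j=0}^{J-1}U^j$. Then*

$$\|\mathcal A_Jf\|_\infty\le CJ^{-c},$$

*where $C,c>0$ depend only on $\gamma,\Lambda,\delta$.*

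**Proof.** Put $\rho=\delta/(40\Lambda)$ and $m_i=(1-\rho\delta^2/9600)^i$.

*Choice of scales.* Let $q_k$ be the continued fraction denominators of $\gamma$. For almost every $\gamma$, the partial quotient $1$ has a fixed positive frequency, and $k^{-1}\log q_k$ tends to Lévy's constant [7, Ch. 3]. Also $q_{k+2}\ge2q_k$. Among the $q_k$ with $q_{k+1}\le2q_k$ we can thus select $q^{(1)},q^{(2)},\dots$ such that

$$q^{(i)}\ge(14/\rho)\,q^{(i-1)},\qquad\log q^{(i)}=O(i),$$

where $q^{(0)}=1$. Let $J_i=6q^{(i)}$ and $R_i=1+J_1+\dots+J_i\le7q^{(i)}$.

Define $f_0=f$ and $f_i=\mathcal A_{J_i}f_{i-1}$. We claim that $\|f_i\|_\infty\le m_i$, and that $f_i$ is $4\Lambda R_im_i$-Lipschitz on every arc avoiding $\{j\gamma:0\le j<R_i\}$. This is true for $i=0$. The Lipschitz bound passes from $i-1$ to $i$, because

$$4\Lambda R_{i-1}m_{i-1}+\Lambda J_im_{i-1}\le2\Lambda J_im_{i-1}\le4\Lambda R_im_i.$$

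*The contraction.* Write $g=f_{i-1}$, $m=m_{i-1}$, $R=R_{i-1}$ and $q=q^{(i)}$, so that $R\le\rho q/2$. Fix $y$ outside the orbit of $0$. Put $y_j=y-j\gamma$ and $g_j=U^jg(y)$, and let $\bar g$ be the mean of $g_0,\dots,g_{6q-1}$. We may assume $|\bar g|\ge m/2$.

Let $I_j$ be the short arc between $y_j$ and $y_{j+q}$. Its length is below $1/q$. By the three-distance theorem, any $3q$ consecutive arcs cover the circle, and any $q$ consecutive arcs have disjoint interiors. So there is $j_0\in[q,4q)$ with $0\in I_{j_0}$, and $0\notin I_j$ for $0<|j-j_0|<q$.

Take an integer $k\in[R,\rho q]$ and put $j_\pm=j_0\pm k$. The arcs $I_{j_\pm}$ avoid $\{j\gamma:0\le j<R\}$, whence

$$|g(y_{j_\pm})-g(y_{j_\pm+q})|\le4\Lambda\rho m.$$

Let $P=G(y_{j_-})\cdots G(y_{j_+-1})$, and let $P'$ be the same product with all indices increased by $q$. Exactly one pair of corresponding factors straddles the jump. All singular values of $P-P'$ are therefore at least $\delta-2\Lambda\rho$. By unitarity,

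$$\begin{aligned}
|g_{j_-}-g_{j_+}|+|g_{j_-+q}-g_{j_++q}|
&=|g(y_{j_-})-Pg(y_{j_+})|+|g(y_{j_-+q})-P'g(y_{j_++q})|\\
&\ge\delta|g_{j_+}|-10\Lambda\rho m.
\end{aligned}$$

Let $e$ be the largest distance of these four $g_j$ from $\bar g$. Then $4e\ge\delta(m/2-e)-\delta m/4$, so $e\ge\delta m/20$.

There are at least $\rho q/2$ values of $k$, and they give disjoint quadruples of indices in $[0,6q)$. Consequently

$$|\bar g|^2=\frac1{6q}\sum_j|g_j|^2-\frac1{6q}\sum_j|g_j-\bar g|^2\le m^2\Bigl(1-\frac{\rho\delta^2}{4800}\Bigr)\le m_i^2.$$

This proves the claim.

*Conclusion.* The function $f_i$ is a convex combination of the $U^jf$ with $j<R_i$. Hence $\|\mathcal A_Jf\|_\infty\le m_i+2R_i/J$. Choose the largest $i$ with $R_i\le\sqrt J$. ∎

Fix $\sigma\notin E_\alpha$. Call $\zeta^*\in\Delta$ *good* if it satisfies the conclusion of Lemma 3.2 and its slope $\gamma$ belongs to the set of Lemma 4.1. By (6), almost every point is good. From now on $v$, $S_j$ and $\psi$ refer to a good point.

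Given a real diagonal matrix $Q$ and $\mu\in\mathbb R$, we define a unitary matrix $\mathcal T(y,t)$ by following the ray from $y-tv$ to $y$. We multiply on the left by $e^{-\mathrm is(\mu+Q)}$ for each free flight of duration $s$, and by $S_j$ for each crossing of $\Gamma_j$.

The matrices $S_1$ and $S_3$ act on complementary coordinates, so their order is immaterial. Thus $\mathcal T$ is smooth as long as the ray avoids the origin and its endpoints avoid the lines. Crossing times are affine in $y$, so the $y$-derivatives of order $k$ are $O((1+t)^k)$, uniformly in $\mu$.

**Lemma 4.2** *There are $C,c>0$, independent of $\mu$, such that for all $T\ge1$ and almost every $y$,*

$$\Bigl\|\frac1T\int_0^T\mathcal T(y,t)\,dt\Bigr\|\le CT^{-c}.$$

**Proof.** Parametrize the circle $y_1=\frac14$ by $Y(s)=(\frac14,s+\frac\gamma4)$, so that $Y(s)-v=Y(s-\gamma)$ on $\mathbb T^2$. For a unit vector $e$, put

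$$G_0(s)=\mathcal T(Y(s),1),\qquad f_0(s)=\int_0^1\mathcal T(Y(s),t)e\,dt.$$

The average of $\mathcal T(Y(s),t)e$ over $[0,J]$ is then the average $\mathcal A_Jf_0(s)$ formed with $G_0$.

When $Y(s)$ crosses a line, $G_0$ and $f_0$ are multiplied on the left by a factor $S_j^{\pm1}$. When $Y(s-\gamma)$ crosses it, $G_0$ is multiplied on the right by the inverse factor. Since the unitary group is connected, there is a periodic, piecewise smooth, unitary $E(s)$ with exactly these left jumps.

The functions $G(s)=E(s)^{-1}G_0(s)E(s-\gamma)$ and $f=E^{-1}f_0$ are then Lipschitz on $(0,1)$, uniformly in $\mu$. At $s=0$ the ray passes through the origin, and the jump of $G$ equals $X-X^T$ up to unitary factors. So Lemma 4.1 applies. A general $y$ and a noninteger $T$ add an error $O(1/T)$. ∎

## 5 Eigenvector analysis: the Gaussian case

By (1), every unit eigenvector $u$ satisfies

$$|\langle u,q\rangle|\le\|q-Lz\|\qquad\text{for all vectors }q,z. \tag{10}$$

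It is thus enough to show that, for every $\lambda$, the Fourier vector lies almost in the range of $L$.

**Lemma 5.1** *For each good $\zeta^*$ there are $C,c>0$ with the following property. If $\zeta$ is a grid point with $|\zeta-\zeta^*|_\infty\le\pi/n$, and $q$ is the Fourier vector of one of the frequencies $w_l\zeta$, then $|\langle u,q\rangle|\le Cn^{-c}$ for every unit eigenvector $u$ of $M$.*

**Proof.** Let $n$ be large and $T=n^{1/20}$. Let $w_{l_0}\zeta$ be the frequency of $q$, and put $a_*=a(\zeta^*)$ and $\lambda_*=m(\zeta^*)$. Constants may depend on $\zeta^*,\sigma,\alpha$. Truncating kernels at distance $\log^2n$ costs less than any power of $1/n$, and we do so freely.

*Step 1: distant eigenvalues.* Suppose $|\lambda-\lambda_*|>T/n$. Let $\phi$ be a cutoff equal to $0$ within $nT^{-1/2}$ of the seams and to $1$ beyond twice that distance, with Lipschitz constant $T^{1/2}/n$. Then

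$$\|L\phi q-(\lambda_*-\lambda)(a_*^2+\alpha)\phi q\|\le CT^{1/2}/n,\qquad\|q-\phi q\|\le CT^{-1/4}.$$

By (10), $|\langle u,q\rangle|\le CT^{-1/4}$. From now on we assume $|\lambda-\lambda_*|\le T/n$.

*Step 2: the transport operator.* The symbol of $B^2$ is $a^2+a_1/n+O(n^{-2})$ in the $C^2$ norm, with $a_1$ real and smooth. Away from the seams, $L$ is therefore a convolution whose symbol $\ell$ satisfies

$$\nabla\ell(w_l\zeta)=-c_*w_lv+O(T/n),\qquad n\ell(w_l\zeta)=-c_*(\mu+Q_{ll})+O(T/n).$$

Here $c_*>0$ is given by $(1-\lambda_*)\nabla(a^2)(\zeta^*)=-c_*v$, and

$$Q_{ll}=\frac{\lambda_*a_1(w_l\zeta^*)}{c_*},\qquad\mu=\frac n{c_*}\bigl(\lambda\alpha-(1-\lambda)a(\zeta)^2\bigr)=O(T).$$

Note that the diagonal matrix $Q$ depends neither on $n$ nor on $\lambda$. Put $\mathcal H=v\cdot\nabla+\mathrm i(\mu+Q)$.

*Step 3: an approximate solution of $\mathcal H\Phi=e_{l_0}$.* Consider the union of the four lines and the segment $\{-tv:0\le t\le T\}$ in $\mathbb T^2$. Choose a smooth $0\le\phi\le1$ equal to $0$ within $T^{-2}$ of this set and to $1$ beyond $3T^{-2}$, with derivatives of order $k$ bounded by $C_kT^{2k}$. The set $\{\phi\ne1\}$ has area $O(1/T)$. Define

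$$F_t(y)=\phi(y-tv)\,\mathcal T(y,t)e_{l_0},\qquad\Phi=\int_0^T(1-t/T)F_t\,dt.$$

The cutoff removes all rays that start near a line or pass near the origin. Hence $\Phi$ has these properties.

- It is smooth on each of the four triangles cut out by the lines, with $C^2$ norm $O(T^5)$.
- It vanishes within $T^{-2}$ of the origin.
- It is multiplied by $S_j$ when $\Gamma_j$ is crossed in the direction $v$.

Inside the triangles $\partial_tF_t=-\mathcal HF_t$, so $\mathcal H\Phi=F_0-T^{-1}\int_0^TF_t\,dt$. Lemma 4.2 now gives

$$\|\mathcal H\Phi-e_{l_0}\|_{L^2}\le C(T^{-1/2}+T^{-c}). \tag{11}$$

*Step 4: the test vector.* Let $z_0$ be the superposition (5), corrected within distance $\log^2n$ of each seam as follows. Let $p^0$ be the orthogonal projection of the pixel $p$ on the seam, and $x$ its normal coordinate.

Take a pair of waves exchanged by the seam, and let $l$ be one of them. They have normal frequencies of opposite signs. They have the same value $e^{\mathrm iw_l\zeta\cdot p^0}$ at $p^0$, because $\zeta$ is on the grid. Let $c_+$ be the amplitude at $p^0$ of the positive-frequency wave, from the side $x<0$. Let $c_-$ be that of the other wave, from the side $x>0$. For each of the four pairs we add

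$$\bigl(c_+\psi^0(x)+c_-\psi^0(-x)\bigr)e^{\mathrm iw_l\zeta\cdot p^0},$$

with the corresponding $\psi^0$ from (7).

By the remark after (6), $c_\pm$ are the values of $\Phi$ before the crossing. The values after it are thus $tc_\pm+rc_\mp$. These are exactly the outgoing amplitudes of the solution $c_+\psi(x)+c_-\psi(-x)$.

*Step 5: the residual.* Call a pixel *near* if it is within $10\log^2n$ of one of the lines $n\Gamma_j$, and *far* otherwise. There are $O(n\log^2n)$ near pixels.

Consider the $\log^2n$-neighbourhood of a near pixel. If the pixel is within $O(\log^2n)$ of a corner, $z_0$ vanishes there. Otherwise at most one seam is involved. In that case we freeze the amplitudes and replace $\zeta$ by $\zeta^*$, keeping the phases at one nearby point, taken on the seam if there is one. This changes $z_0$ by $O(T^5\log^2n/n)$.

By Step 4, the resulting function is annihilated by $A^2-\lambda_*(H^2+\alpha)$ with that single seam, or with no seam. The relevant row of this operator differs from that of $L$ by $O(T/n)$ in $\ell^1$. Hence $nLz_0=O(T^6)$ at near pixels.

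At far pixels, Taylor's formula and Step 2 give

$$nLz_0(p)=\mathrm ic_*\sum_l(\mathcal H\Phi)_l(w_l^{-1}p/n)\,e^{\mathrm iw_l\zeta\cdot p}+O(T^6/n).$$

The function $\mathcal H\Phi$ is $O(T^6)$-Lipschitz on each triangle, so the sum of squares over far pixels can be compared with the integral in (11). For $z=z_0/(\mathrm ic_*)$ we obtain

$$\|q-Lz\|\le C\bigl(T^{-1/2}+T^{-c}+T^6n^{-1/2}\log n\bigr).$$

Since $T^6=n^{3/10}$, inequality (10) completes the proof. ∎

We can now state the main result. Let $m_0=\vartheta(\pi/2)^2/(\vartheta(\pi/2)^2+\alpha)$, the maximum of $m$ outside $\Omega$.

**Theorem 5.1** *Let $h$ be the sheared Gaussian (3), let $0<\alpha<1$, and let $\sigma$ lie outside the set $E_\alpha$ of Lemma 3.2. For every $\varepsilon>0$ there is $c>0$ such that the following hold for all large $n$.*

1. *All but $\varepsilon N$ of the Fourier vectors $q$ with frequency in $\Omega$ satisfy*
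$$|\langle u,q\rangle|\le N^{-c}\|u\|\qquad\text{for every eigenvector }u\text{ of }M.$$
2. *In any eigenbasis, all but $\varepsilon N$ of the vectors with eigenvalue greater than $m_0$ have $s(u)\ge N^c$.*

**Proof.** Let $\Delta_k$ be the set of $\zeta^*\in\Delta$ for which the conclusion of Lemma 5.1 holds, with the bound $N^{-1/k}$, for all $n\ge k$. These Borel sets increase, and their union has full measure.

If a grid point of $\Delta$ violates this bound for some $l$ and $n\ge k$, then the cell of side $2\pi/n$ centred at it misses $\Delta_k$. Only $O(n)$ cells meet the boundary of $\Delta$. Taking $k$ large proves item 1.

For item 2, apply item 1 and Theorem 2.1 with a tolerance $\varepsilon'$ much smaller than $\varepsilon$. Consider the exceptional frequencies of item 1, together with the $o(N)$ frequencies outside $\Omega$ at which $m\ge m_0-C/n$. By (2), only $O(\varepsilon'N)$ basis vectors have squared norm above $\frac18$ on this set.

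By Theorem 2.1, all but $\varepsilon'N$ basis vectors with eigenvalue above $m_0$ have squared norm at most $\frac18$ on the other frequencies outside $\Omega$. For each remaining vector, a set of coefficients carrying half of the squared norm must carry a quarter of it on frequencies covered by item 1. Hence $s(u)\ge N^{2c}/4\ge N^c$. ∎

The lower bound in (2) and Theorem 2.1 show that a positive proportion of the eigenvalues exceed $m_0$, so item 2 is not empty. Theorem 2.1 also shows that a power of $N$ is the right form of decay in item 1: for small $\varepsilon$, its exponent cannot exceed $\frac14$.

## 6 Conclusions

We have examined how far the relation between Fourier vectors and eigenvectors found in [3] can be strengthened, for the Tikhonov-filtered T. Chan preconditioner.

At the level of frequency bands it can: Theorem 2.1 places most true eigenvectors on the frequencies where $m$ is within $O(1/n)$ of their eigenvalue. This supports the usual separation into signal and noise spaces.

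At the level of individual Fourier vectors it cannot. In the class of §2, the worst-case number needed for a typical eigenvector has order exactly $\sqrt N$. Even for a sheared Gaussian, most eigenvectors with eigenvalue above $m_0$ need a power of $N$.

The Gaussian proof uses the particular shear (3), which keeps the number of coupled frequencies finite, and it does not cover Gaussians aligned with the axes. Its exponent is small and depends on $\sigma$, $\alpha$ and $\varepsilon$. We do not know whether $E_\alpha$ can be taken empty, or whether this blur also attains the order $\sqrt N$.
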